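# Optimality of Empirical Likelihood for Random Forests and Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that empirical likelihood (EL) is an optimal method of inference for the expected prediction of a subsampled ensemble with bounded output. The statistic reweights trees that have already been grown. Its confidence interval is valid in finite samples, with no honesty, non-degeneracy or variance ratio condition. Our main theorem shows that, for a given exponent of the type I error, its type II error has the best possible exponent against all alternatives at once. With sample size $n$ and subsample size $s$, this holds at levels $\alpha$ with $\log^2(n/s)\ll\log(1/\alpha)\lesssim n/s$. For fully grown trees the comparison is with all tests. For other learners it is with all procedures that treat the learner as a black box. In the large deviation regime, a grouped subsampling scheme attains the optimum with any number of trees $N\gg n/s$, and no smaller order suffices.

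## 1 Introduction

A random forest (Breiman, 2001) averages many trees, each grown on a resample of the data. Several methods attach a confidence interval to its prediction. The standard ones linearize the forest and estimate the variance of the linear term.

Chiang, Matsushita and Otsu (2025) brought empirical likelihood (EL; Owen, 1988) to this setting. They build jackknife pseudo-values from the fitted trees. Their modified statistic has a chi-squared limit when the linear term dominates and the number of trees is at least of order $n$.

A chi-squared limit, however, does not distinguish a likelihood from a Wald statistic. The classical reason to prefer a likelihood is optimality. Hoeffding (1965) proved that, for a given exponential rate of the type I error, the multinomial likelihood ratio test has the fastest decaying type II error against every alternative. Kitamura (2001) proved a counterpart for EL under moment restrictions. We ask whether a forest has a likelihood with this property, and how many trees it needs.

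The classical argument does not apply. It rests on Sanov's theorem for a fixed hypothesis, whereas the base learner changes with $n$ and has no useful continuity. The null hypothesis is a non-convex set defined by a polynomial of degree $s$. Moreover, EL fits $n$ weights although the sample contains only $n/s$ disjoint subsamples, so the weights could overfit.

We prove that optimality nevertheless holds. Our statistic reweights the ensemble itself, rather than its linearization, and may leave some mass unassigned. Theorem 1 bounds its type I error in finite samples. Theorem 2, the main result, concerns any alternative at which EL accepts too often. It produces a null distribution that even the Neyman–Pearson test cannot separate from that alternative with better exponents. The constants do not depend on the learner, the distribution or the sample space.

The proof turns the fitted weights into random binary marks on the observations. The marks reproduce the reweighted ensemble but reveal little about the sample. After conditioning on a small part of the marked sample, any subsample of the rest is nearly i.i.d. The law of a marked observation then yields the least favorable null.

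With ordinary subsampling, Theorem 2 requires $N\gg n$ trees. Theorem 3 shows that subsampling groups of observations lowers this to $N\gg n/s$, with no loss in the exponent. Proposition 1 shows that this order is necessary. Finally, for honest forests our interval is asymptotically no longer than the Wald interval that knows the true variance.

Our optimality statements concern error exponents, bounded learners and the expected prediction. At a fixed level such as 5%, our critical value is conservative and we claim no optimality.

### 1.1 Literatures

Central limit theorems for forests are due to Mentch and Hooker (2016), Wager and Athey (2018), and Peng, Coleman and Mentch (2022). Sexton and Laake (2009) and Wager, Hastie and Efron (2014) studied variance estimation from finitely many trees. Deviation inequalities for $U$-statistics of growing order appear in Minsker (2022), Minsker and Yao (2026), and Ritzwoller and Syrgkanis (2026). These results do not identify the best attainable trade-off between the two errors.

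Hoeffding's theorem was extended to general alphabets by Zeitouni and Gutman (1991). For EL, see Kitamura (2001), Otsu (2010), and Kitamura, Santos and Shaikh (2012). Those papers treat finitely many moment restrictions at speed $n$. Kitamura's theorem also requires a competing test to keep its size after its rejection region is enlarged in the weak topology. We need no such enlargement. Shekhar and Ramdas (2023) give non-asymptotic optimality results for a bounded mean, which is the case $s=1$. We know of no comparable theorem for $U$-statistics of growing order.

Several ingredients are borrowed. Product weights for $U$-statistics go back to Wood, Do and Broom (1996), and jackknife EL (Jing, Yuan and Zhou, 2009) was designed to avoid them. Leaving mass for an unseen extreme point follows Honda and Takemura (2010). The proof of Theorem 1 adapts the sequential transport method of Marton (1996) and Samson (2007). Lemma 4 is a variant of the conditioning argument of Raghavendra and Tan (2012) and Berta, Gavalakis and Kontoyiannis (2024). Weights on blocks of observations were used for dependent data by Kitamura (1997).

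**Notation:** We write $Pf=\int f\,dP$, and $P^m$ for the $m$-fold product of $P$. Relative entropy and chi-squared divergence are $\mathrm{KL}(R\|P)$ and $\chi^2(R\|P)$. For a vector $w$, let $\bar w$ be its average and $w^\iota=\prod_{i\in\iota}w_i$. Put $\psi(u)=u-1-\log u\ge0$. The relations $A\lesssim B$ and $A\ll B$ mean $A=O(B)$ and $A=o(B)$.

## 2 Empirical likelihood and its optimality

Let $Z_1,\dots,Z_n$ be i.i.d. in a standard Borel space $\mathcal Z$. Let $1\le s\le n$ and put
$$k=n/s .$$
A *learner* is a measurable map $h:\mathcal Z^s\times\Omega\to[0,1]$ that is symmetric in its first $s$ arguments. Its last argument $\omega$ is auxiliary randomness. Write $\bar h(z)=\mathbb E\,h(z,\omega)$. The parameter of interest is
$$\theta(P)=P^s\bar h .$$

Draw $N$ uniformly distributed $s$-subsets $\iota_1,\dots,\iota_N$ of $\{1,\dots,n\}$ and $N$ copies $\omega_b$ of $\omega$. These are independent of each other and of the data. The trees are $h_b=h(Z_{\iota_b},\omega_b)$, and the ensemble prediction is $\hat\theta=N^{-1}\sum_bh_b$. We write $\mathbb P_P$ for probability over data and trees when $Z_i\sim P$.

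For $w\in(0,\infty)^n$, define
$$V(w)=\frac1N\sum_{b=1}^Nh_b\,w^{\iota_b},\qquad
\ell_-(\theta)=\inf\Big\{-\sum_{i=1}^n\log w_i:\ \bar w\le1,\ V(w)\le\theta\Big\}.\tag{1}$$
Here $w_i/n$ is the probability given to $Z_i$. The unassigned mass $1-\bar w$ stands for unseen observations that would drive the prediction to zero.

Define $\ell_+(\theta)$ in the same way from $1-h_b$ and $1-\theta$. The EL statistic, without the customary factor 2, is
$$\ell(\theta)=\max\{\ell_-(\theta),\ell_+(\theta)\}.$$
The function $\ell_-$ is non-increasing and vanishes for $\theta\ge\hat\theta$. The function $\ell_+$ is non-decreasing and vanishes for $\theta\le\hat\theta$. Hence $\{\theta\in[0,1]:\ell(\theta)\le x\}$ is an interval containing $\hat\theta$.

> **Algorithm 1** (EL interval at level $\alpha$)
>
> 1. Grow the trees and store $(\iota_b,h_b)$ for $b=1,\dots,N$.
> 2. Find $x>0$ with $2(1+kx)/(e^x-1)=\alpha$.
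> 3. Minimize $V(w)$ subject to $\bar w\le1$ and $-\sum_i\log w_i\le x$. This program is convex in $\log w$. Its value is the lower endpoint.
> 4. Repeat Step 3 with $1-h_b$. One minus the value is the upper endpoint.

The interval is valid under no further assumption.

**Theorem 1.** *For all $n,s,N$, every learner, every $P$ and every $x>0$,*
$$\mathbb P_P\{\ell(\theta(P))>x\}\le\frac{2(1+kx)}{e^x-1}.$$

The proof is in Appendix A.1.

We now consider testing $\theta(P)=\theta$ when the data follow an alternative $Q$. A *test* is any measurable $\phi:\mathcal Z^n\to[0,1]$, giving the probability of rejection. It may depend on $h$ and $Q$ and may use any number of trees.

**Assumption 1.** There are points $z^0,z^1\in\mathcal Z$ such that, for $j\in\{0,1\}$ and $1\le i\le s$,
$$\bar h(z^j,\dots,z^j,Z_{i+1},\dots,Z_s)=j\quad\text{a.s. under }Q.$$

This says that one extreme observation can determine the prediction. Fully grown trees satisfy it (Lemma 1).

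The assumption costs nothing when the competitors treat the learner as a black box. Indeed, take two points that $Q$ does not charge, adjoining them to $\mathcal Z$ if necessary, and redefine $h$ on subsamples that contain them. Under $Q$ this changes neither the data nor the trees. A black-box procedure that is valid for all learners must be valid for the redefined one.

The error in our comparison is governed by
$$\Lambda=\log^2(ek)+\frac{k^2s}{N}.\tag{2}$$

**Theorem 2.** *For all $\epsilon,c\in(0,1/2)$ there is a constant $C=C(\epsilon,c)$ with the following property. Let Assumption 1 hold, let $\theta\in[c,1-c]$ and $x,y\in[0,k/c]$, and put $\Delta=\epsilon(x+y)+C\Lambda$. Suppose that*
$$\mathbb P_Q\{\ell(\theta)\le x\}\ge e^{-y}.\tag{3}$$
*Then there are distributions $P$ and $R$ such that*
$$\theta(P)=\theta,\qquad n\,\mathrm{KL}(R\|P)\le x+\Delta,\qquad n\,\mathrm{KL}(R\|Q)\le y+\Delta,\tag{4}$$
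*and every test $\phi$ satisfies*
$$e^{x+\Delta}\,P^n\phi+e^{y+\Delta}\,Q^n(1-\phi)\ge1.\tag{5}$$

The proof is in Appendix A.2.

By (4), EL accepts a false value only about as often as the sample imitates some $R$ close to the null. By (5), no test can make both errors substantially smaller. The asymptotic form is the Hoeffding–Kitamura property.

**Corollary 1.** *Let $s,N,h,Q,\theta$ depend on $n$, with $\theta$ bounded away from $0$ and $1$, and let Assumption 1 hold. Fix $\eta>0$ and a speed $\tau_n$ with $\Lambda\ll\tau_n\lesssim k$.*

*(i) The EL test satisfies*
$$\limsup_n\tau_n^{-1}\log\sup_{P:\theta(P)=\theta}\mathbb P_P\{\ell(\theta)>\eta\tau_n\}\le-\eta .$$

*(ii) If tests $\phi_n$ satisfy $\limsup_n\tau_n^{-1}\log\sup_{P:\theta(P)=\theta}P^n\phi_n<-\eta$, then*
$$\limsup_n\tau_n^{-1}\log\mathbb P_Q\{\ell(\theta)\le\eta\tau_n\}\le\limsup_n\tau_n^{-1}\log Q^n(1-\phi_n).$$

The choice $\tau_n=k$ is the large deviation regime, and smaller speeds give moderate deviations.

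To translate this into interval length, let $h_1(z)=\mathbb E_Q\bar h(z,Z_2,\dots,Z_s)-\theta(Q)$ and $\zeta_1=Qh_1^2$. The linear term of the ensemble has variance $\sigma^2=s^2\zeta_1/n$, which may be zero.

**Corollary 2.** *In the setting of Theorem 2, but without Assumption 1, (3) implies*
$$|\theta-\theta(Q)|\le\sigma\Big\{\sqrt{2(x+\Delta)}+\sqrt{2(y+\Delta)}\Big\}+\frac{C(x+y+\Delta)}k .$$

Both corollaries are proved in Appendix A.4.

## 3 Sparse subsampling and grouped empirical likelihood

At speed $k$, the condition $\Lambda\ll k$ requires $N\gg n$. The reason is that $n$ free weights can fit the Monte Carlo noise of a smaller ensemble. The same noise causes the over-coverage that Chiang, Matsushita and Otsu (2025) find under sparse subsampling. We remove it by using fewer weights.

Let $g$ divide $n$ and $s$, and put $r=s/g$. Split the sample into $kr$ fixed groups of size $g$, and grow each tree on $r$ groups chosen uniformly at random. Compute (1) with one weight per group.

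Each tree still sees $s$ observations, so $\theta(P)$ is unchanged. The groups are i.i.d., so Theorem 1 still holds. Optimality is less clear, because group weights can mimic dependence within groups, which the null hypothesis excludes. The next theorem shows that this freedom is asymptotically harmless.

**Theorem 3.** *For grouped EL, Theorem 2 and Corollaries 1 and 2 hold with (2) replaced by*
$$\Lambda=\log^2(ek)+\frac{k^2r}N+\frac{k\log^2(er)}r.\tag{6}$$
*The distributions $P$ and $R$ are still laws of a single observation, and $\phi$ is still an arbitrary test.*

The proof is in Appendix A.3.

The quantity (6) depends on $n$ and $s$ only through $k$. Suppose $k\to\infty$ and $1\ll r\ll N/k$. Then $\Lambda\ll k$, so $N\gg n/s$ trees give large deviation optimality. If $r\asymp k$ and $N\asymp k^3$, then $\Lambda\asymp\log^2k$, and one ensemble is optimal at every speed $\log^2k\ll\tau_n\lesssim k$.

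No black-box method can use fewer trees in the large deviation regime.

**Proposition 1.** *Let $k\to\infty$, $\theta=1/2$ and $0<\eta<\log(3/2)$. There are $h$ and $Q$ satisfying Assumption 1 for which the following hold.*

*(i) If $\Lambda\ll k$, then $k^{-1}\log\mathbb P_Q\{\ell(\theta)\le\eta k\}\to-\infty$.*

*(ii) Suppose a test sees the learner only through $N$ evaluations with fresh unobserved $\omega$, at subsamples that it may choose adaptively. If its size is at most $1/2$ for all learners, then its type II error is at least $2^{-N-1}$.*

Thus any such test with $N\lesssim k$ has a finite exponent where the optimal exponent is infinite. The proof is in Appendix A.5.

## 4 Application to random forests

Let $Z=(X,Y)\in[0,1]^d\times[0,1]$, and let $h$ be the prediction of a tree at a test point $\mathbf x_0$.

Call a tree *fully grown* if it predicts by leaf averages over its whole subsample, and each leaf has either a single response value or a single feature vector. The split rule is arbitrary. CART with random feature selection, grown to purity, is an example.

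**Lemma 1.** *A fully grown tree satisfies Assumption 1 whenever $Q\{X=\mathbf x_0\}=0$.*

**Proof.** Take $z^j=(\mathbf x_0,j)$. The leaf containing $\mathbf x_0$ contains $z^j$. Either all its responses equal $j$, or all its feature vectors equal $\mathbf x_0$. In the second case it a.s. contains only copies of $z^j$. ∎

For these forests, EL is therefore optimal among all tests, including those that exploit the split rule.

Next consider honest forests and the target $\mu(\mathbf x_0)=\mathbb E[Y\mid X=\mathbf x_0]$. Under the conditions in Theorem 3 of Chiang, Matsushita and Otsu (2025), the bias and variance bounds of Wager and Athey (2018) give
$$|\theta(Q)-\mu(\mathbf x_0)|\lesssim s^{-\gamma},\qquad \zeta_1\gtrsim\frac1{s(\log s)^d}.\tag{7}$$
Here $\gamma>0$ is known, and $1/(1+2\gamma)$ is the exponent called $\beta_{\min}$ in those papers. We use only (7).

**Theorem 4.** *Assume (7), $0<\mu(\mathbf x_0)<1$, and $s\asymp n^\beta$ with $1/(1+2\gamma)<\beta<1$. Let $\Lambda\ll x\ll k/(\log n)^d$. Extend the ordinary or grouped EL interval $\{\ell\le x\}$ by $s^{-\gamma}\log n$ on each side. The result misses $\mu(\mathbf x_0)$ with probability at most $e^{-(1+o(1))x}$, and its length is at most $(2+o_p(1))\,\sigma\sqrt{2x}$.*

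The proof is in Appendix A.6. The length bound is that of the Wald interval at level $e^{-x}$ with known $\sigma$.

## Appendix A. Proof of main results

### A.1 Proof for Theorem 1

Put $\theta=\theta(P)$. By symmetry it suffices to prove half the stated bound for $\ell_-=\ell_-(\theta)$. If $\theta=0$, then $\ell_-=0$ a.s., so let $\theta>0$. We condition on $\iota_1,\dots,\iota_N$.

On $\{\hat\theta>0\}$ define, for $t\in[0,1]$,
$$F_t(w)=-\sum_i\log w_i+(1-t)n\log\bar w+tk\log\{V(w)/\theta\},\qquad G_t=\inf_wF_t(w).$$
On $\{\hat\theta=0\}$ we have $\ell_-=0$, and we set $G_t=-\infty$.

Optimizing the scale of $w$ in (1) gives $\ell_-=\inf_w\max_tF_t(w)$. The function $F_t(w)$ is convex in $\log w$ and affine in $t$. The minimax theorem (Sion, 1958) therefore gives $\ell_-=G_{t^*}$ for some $t^*\in[0,1]$. Moreover, $G$ is concave, $G_0=0$, and $G_t\le tk\log(\hat\theta/\theta)$.

We claim that $A_t:=\mathbb Ee^{G_t}\le1$. We know that $A_t<\infty$ and may assume $A_t>0$. Attach each $\omega_b$ to the observation with the largest index in $\iota_b$. The enlarged observations are independent, and $h_b$ depends only on those indexed by $\iota_b$.

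Let $\nu$ be the law with density $f=e^{G_t}/A_t$. Let $f_i$ be the conditional expectation of $f$ given the first $i$ enlarged observations. Put $w_i=f_{i-1}/f_i$, which is positive and finite $\nu$-a.s. Then $-\sum_i\log w_i=\log f$, so $G_t\le F_t(w)$ gives
$$\log A_t\le(1-t)n(\bar w-1)+tk\{V(w)/\theta-1\}\qquad\nu\text{-a.s.}\tag{8}$$

Under $\nu$, the conditional density of observation $i$ given its predecessors is $f_i/f_{i-1}$. Hence, for $u\ge0$, the conditional $\nu$-mean of $w_iu$ is at most the integral of $u$ over observation $i$ under its original law. This gives $\mathbb E_\nu w_i\le1$. Applying it to the indices of $\iota_b$ in decreasing order gives $\mathbb E_\nu[h_bw^{\iota_b}]\le\theta$. Taking $\nu$-expectations in (8) proves the claim.

On the event $\{\ell_->x,\ \hat\theta\le e^x\theta\}$ we have $\ell_-\le t^*kx$. Concavity then yields
$$\int_0^1e^{G_t}\,dt\ge\int_0^{t^*}e^{t\ell_-/t^*}dt=\frac{t^*(e^{\ell_-}-1)}{\ell_-}\ge\frac{e^x-1}{kx}.$$
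By Markov's inequality this event has probability at most $kx/(e^x-1)$. Also $\mathbb P\{\hat\theta>e^x\theta\}\le e^{-x}$. Adding the two bounds completes the proof. ∎

### A.2 Proof for Theorem 2

Replacing $(h,\theta)$ by $(1-h,1-\theta)$ if necessary, assume $\theta\le\theta(Q)$. Fix $\delta\in(0,1/4)$.

Below, $C$ denotes constants depending only on $(\delta,c)$. The symbol $\mathcal E$ denotes nonrandom quantities between $0$ and $C_0\delta(x+y)+C\Lambda$, where $C_0$ depends only on $c$. Both may change from line to line. By the AM–GM inequality, $C\sqrt{(x+y+\Lambda)\Lambda}$ is of the form $\mathcal E$. Choosing $\delta\le\epsilon/C_0$ at the end gives $\mathcal E\le\Delta$.

Steps 1–4 do not use Assumption 1. They construct a number $a\ge0$ and distributions $R,P_1$, whose densities with respect to $Q$ lie in $[1/C,C]$, such that
$$n\,\mathrm{KL}(R\|Q)\le y+\mathcal E,\qquad n\,\mathrm{KL}(R\|P_1)+a\le x+\mathcal E,\qquad\theta(P_1)\le\theta e^{a/k}.\tag{9}$$
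Since $\theta\ge c$, an extra term $\mathcal E/k$ in the last inequality can be absorbed by adding $\mathcal E/c$ to $a$.

Let $k_0=k_0(\delta,c)$ be large. If $k\le k_0\Lambda$, then (9) holds with $R=P_1=Q$ and $a=k\log(1/c)$. So in Steps 1–4 we assume $k>k_0\Lambda$. In particular, $k>k_0$ and $x+y+\mathcal E\le Ck$.

**Step 1: bounded weights and the complete ensemble.** Suppose $\ell(\theta)\le x$. Then some rational $w$ is feasible in (1) and has $-\sum_i\log w_i\le x+1$. It follows that $\sum_i\psi(w_i)\le x+1$.

Choose an integer $M_0$ such that $\log(u/M_0)\le\delta\psi(u)$ for all $u>0$. Put $w_i'=\min(w_i,M_0)$. Then
$$-\sum_i\log w_i'\le x_1:=(1+\delta)(x+1).$$
Let $v=w'/\bar w'$ and $\Psi(v)=\sum_i\psi(v_i)$. Since $\bar v=1$, we have $0\le\Psi(v)\le x_1+n\log\bar w'\le x_1$. Consequently $v_i\le M_0e^{x_1/n}$ and
$$V(v)=(\bar w')^{-s}V(w')\le\theta\exp\{(x_1-\Psi(v))/k\}.$$
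Thus, for a constant $M=M(\delta,c)\ge1$ with $x_1\le Mk$, the vector $v$ lies in the countable set
$$\mathcal W=\{v\in(0,M]^n\cap\mathbb Q^n:\ \bar v=1,\ \Psi(v)\le x_1\}.$$
Because $\psi(u)\ge(u-1)^2/(2M)$ on $(0,M]$, every $v\in\mathcal W$ satisfies
$$\sum_i(v_i-1)^2\le2Mx_1.\tag{10}$$

Let $\bar V(v)=\binom ns^{-1}\sum_{|\iota|=s}\bar h(Z_\iota)v^\iota$. By Lemma 2, with probability at least $1-e^{-y}/2$ we have $\bar V\le V+\mathcal E/k$ on all of $\mathcal W$.

For an integer $j\in[0,x_1]$, let $A_j$ be the set of samples for which some $v\in\mathcal W$ satisfies
$$\Psi(v)\le j+1,\qquad\bar V(v)\le\theta e^{(x_1-j)/k}+\mathcal E/k.\tag{11}$$
By (3), the union of these sets has probability at least $e^{-y}/2$. Fix $j$ with $Q^n(A_j)\ge e^{-y}/(2x_1+2)$.

**Step 2: marks.** Draw the sample from $Q^n(\cdot\mid A_j)$, and let $v$ be the first element of $\mathcal W$, in a fixed enumeration, that satisfies (11). Permute the pairs $(Z_i,v_i)$ uniformly at random. This preserves (11). It also preserves the law of the sample, because $A_j$ is permutation invariant.

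Put $p=\delta/(4M)$. Given all the pairs, draw independent marks $B_i\sim\mathrm{Bernoulli}(pv_i)$, and call $Z_i$ *marked* if $B_i=1$. The triples $(Z_i,v_i,B_i)$ are exchangeable.

Let $W_i=(Z_i,B_i)$ and $\Pi=Q\otimes\mathrm{Bernoulli}(p)$. Let $f$ be the density of $(W_1,\dots,W_n)$ with respect to $\Pi^n$. Jensen's inequality and (10) give
$$\Pi^nf^2\le\frac1{Q^n(A_j)}\sup_{v\in\mathcal W}\prod_i\Big\{1+\frac{p(v_i-1)^2}{1-p}\Big\}\le\frac{e^{\delta x_1}}{Q^n(A_j)}.$$
Hence $D:=\log\Pi^nf^2\le y+\mathcal E$.

**Step 3: conditioning.** Let $m$ be independent of everything else and uniform on $\{0,\dots,\lceil\delta n\rceil-1\}$. Put $\mathcal F=\sigma(m,W_1,\dots,W_m)$, and let $S$ be the conditional law of $W_n$ given $\mathcal F$. Under $S$, let $R$ be the law of $Z$, and let $P_1$ be the law of $Z$ given $B=1$.

Put $u(z)=\mathbb E[v_n\mid\mathcal F,Z_n=z]$. Then
$$S\{B=1\}=p\,Ru,\qquad dP_1/dR=u/Ru .$$
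Jensen's inequality and the exchangeability of the last $n-m$ triples give, almost surely,
$$\mathrm{KL}(R\|P_1)=\log Ru-R\log u\le R\psi(u)\le\mathbb E[\psi(v_n)\mid\mathcal F]\le\frac{j+1}{(1-\delta)n}.\tag{12}$$
In particular $\psi(Ru)\le C$, so $Ru\ge1/C$. Therefore $dP_1/dR\le C$, and $S\{B=1\}\ge p_0$ for a constant $p_0=p_0(\delta,c)>0$.

Put $L=\lceil8(s+\log k)/p_0\rceil$. Then $L/n\le C\log(ek)/k$, which is at most $1/4$ when $k_0$ is large. Let $H(W_1,\dots,W_L)$ be $\bar h$ evaluated at the first $s$ marked observations among these $L$, or zero if there are fewer than $s$.

Under $S^L$, given the marks, the marked observations are i.i.d. with law $P_1$. By the binomial Chernoff bound, there are fewer than $s$ of them with probability at most $e^{-Lp_0/8}\le1/k$. Hence
$$\theta(P_1)\le S^LH+1/k .$$

By exchangeability, $\mathbb EH$ is at most the expectation of $\bar h$ at a uniformly chosen $s$-subset of all the marked observations, counted as zero if none exists. Lemma 3 and (11) thus give
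$$\mathbb EH\le\theta e^{(x_1-j)/k}+\mathcal E/k .$$
Lemma 4(i) gives $\mathbb E[S^LH]\le\mathbb EH+C\log(ek)\sqrt D/k$. Combining the last three bounds,
$$\mathbb E\,\theta(P_1)\le\theta e^{(x_1-j)/k}+\mathcal E/k.$$

By Lemma 4(ii), there is an event of probability at least $1-1/k$ on which
$$n\,\mathrm{KL}(R\|Q)\le n\,\mathrm{KL}(S\|\Pi)\le\frac{D+2\log k}{1-\delta}\le y+\mathcal E.$$
Conditioning on this event raises the mean of $\theta(P_1)\in[0,1]$ by at most $1/k$. So some realization satisfies this entropy bound, (12), and $\theta(P_1)\le\theta e^{(x_1-j)/k}+\mathcal E/k$. Fix that realization. It satisfies the three inequalities in (9) with $a=x_1-j+\mathcal E$.

**Step 4: bounded densities.** Apply Lemma 5 with $\kappa=(x+y+\mathcal E+1)/n\le C$. The new pair has densities in $[1/C,C]$, and neither relative entropy increases. The value $\theta(P_1)$ changes by at most $50s\delta\kappa\le\mathcal E/k$. This proves (9).

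**Step 5: the least favorable null.** If $\theta(P_1)<\theta$, replace the pair by $(tR+(1-t)Q,\ tP_1+(1-t)Q)$. Since $\theta(Q)\ge\theta$, continuity lets us choose $t\in[0,1]$ so that the new $P_1$ has $\theta(P_1)=\theta$. The density bounds are preserved, and so is (9), by convexity of relative entropy.

We may therefore assume $\theta\le\theta(P_1)\le\theta e^{a/k}$. Put
$$P=\xi P_1+(1-\xi)\delta_{z^0},\qquad\xi=\{\theta/\theta(P_1)\}^{1/s}.$$
Assumption 1 gives $\theta(P)=\xi^s\theta(P_1)=\theta$. Since $\xi^n\ge e^{-a}$, we have $P^n\ge e^{-a}P_1^n$, and (4) follows.

By the density bounds, $R\log^2(dP_1/dR)\le C\,R\psi(dP_1/dR)=C\,\mathrm{KL}(R\|P_1)$. The same holds with $Q$ in place of $P_1$. Chebyshev's inequality and (9) then give a set of $R^n$-probability at least $1/2$ on which
$$\frac{dR^n}{dP_1^n}\le e^{x-a+\mathcal E},\qquad\frac{dR^n}{dQ^n}\le e^{y+\mathcal E}.$$
Integrating $\phi+(1-\phi)$ over this set with respect to $R^n$ yields
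$$\tfrac12\le e^{x+\mathcal E}P^n\phi+e^{y+\mathcal E}Q^n(1-\phi).$$
Absorbing $\log2$ into $\mathcal E$ proves (5). ∎

### A.3 Proof for Theorem 3

Define $\mathcal E$ using (6). Step 5 and the proofs in Appendix A.4 use only Theorem 1 and (9) with its density bounds. It therefore suffices to prove (9). As before, assume $k>k_0\Lambda$.

Apply Steps 1–4 to the $kr$ groups. They have law $Q^g$, and the learner has order $r$ as a function of groups. We obtain $a\ge0$ and laws $R',P'$ on $\mathcal Z^g$, with densities in $[1/C,C]$ with respect to $Q^g$, such that
$$kr\,\mathrm{KL}(R'\|Q^g)\le y+\mathcal E,\qquad kr\,\mathrm{KL}(R'\|P')+a\le x+\mathcal E,\qquad(P')^r\bar h\le\theta e^{a/k}.$$

Apply Lemma 6 with $\kappa=(x+y+\mathcal E)/(kr)$. It gives laws $R,P_1$ on $\mathcal Z$ with the same density bounds. They satisfy (9), except for an additional $Ckr\kappa^{3/2}$ in the second inequality and $C\sqrt\kappa\log(er)$ in the third. Since $x+y+\mathcal E\le Ck$,
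$$kr\kappa^{3/2}+k\sqrt\kappa\log(er)\le C\sqrt{(x+y+\mathcal E)\,k\log^2(er)/r}\le C\sqrt{(x+y+\Lambda)\Lambda}.$$
Both errors are therefore absorbed. ∎

### A.4 Proof for Corollaries 1 and 2

Part (i) of Corollary 1 follows from Theorem 1, because $\log(1+k\eta\tau_n)\ll\tau_n$.

If part (ii) fails, there is $\eta'\in(0,\infty)$ such that $-\eta'$ lies strictly between its two sides. Then (3) holds along a subsequence with $x=\eta\tau_n$ and $y=\eta'\tau_n$. Take $c$ small enough for Theorem 2 to apply. For small $\epsilon$, both terms in (5) tend to zero along this subsequence, a contradiction.

For Corollary 2, assume $\theta\le\theta(Q)$ and use (9). Put $U=x+y+\Delta$ and $\chi=\chi^2(P_1\|Q)$. The density bounds give $\chi\le CU/n$. Also $s\chi\le C$, since either $U\le Ck$ or $P_1=Q$.

Expand $(dP_1/dQ)^{\otimes s}$ in its Hoeffding decomposition under $Q^s$. The terms of order at least two have squared norm $(1+\chi)^s-1-s\chi\le C(s\chi)^2$. Hence
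$$|\theta(P_1)-\theta(Q)-sP_1h_1|\le CU/k.$$

Bernstein's moment generating function bound and the variational formula for entropy give, for any laws $\mu_1,\mu_2$ and any $|f|\le1$,
$$|\mu_1f-\mu_2f|\le\sqrt{2\,(\mu_2f^2)\,\mathrm{KL}(\mu_1\|\mu_2)}+\mathrm{KL}(\mu_1\|\mu_2).$$
Apply this to $h_1$ with the pairs $(R,Q)$ and $(R,P_1)$. We have $Qh_1=0$, and the triangle inequality in $L^2(Q)$ gives $(P_1h_1^2)^{1/2}\le\zeta_1^{1/2}+\chi^{1/2}$. It follows that
$$s|P_1h_1|\le\sigma\Big\{\sqrt{2(x+\Delta)}+\sqrt{2(y+\Delta)}\Big\}+CU/k.$$
Finally, $\theta\ge\theta(P_1)-a/k$ and $a\le U$. ∎

### A.5 Proof for Proposition 1

Let $\omega$ be uniform on $[0,1]$, and let $Q$ be carried by $\mathcal Z_0=\mathcal Z\setminus\{z^0,z^1\}$. On $\mathcal Z_0^s$ put $h=\mathbb 1\{\omega\le3/4\}$, and extend $h$ so that Assumption 1 holds.

If $\theta(P)=1/2$, then $P(\mathcal Z_0)^s\le2/3$. Every $R$ with $\mathrm{KL}(R\|Q)<\infty$ is carried by $\mathcal Z_0$, so $n\,\mathrm{KL}(R\|P)\ge k\log(3/2)$. Fix any $\eta'<\infty$ and take $x=\eta k$ and $y=\eta'k$. For small $\epsilon$ and large $n$, (4) is impossible, so (3) fails. This proves (i).

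The learner $\mathbb 1\{\omega\le1/2\}$ satisfies the null under $Q$. Each value of each evaluation is at least half as likely under $h$ as under this learner. So the probability of acceptance under $h$ is at least $2^{-N}\cdot\frac12$. This proves (ii). ∎

### A.6 Proof for Theorem 4

The coverage statement follows from Theorem 1 and (7).

By (7) and $s\zeta_1\le1$, we have $1/(k(\log n)^d)\lesssim\sigma^2\le1/k$. Hence $\sigma\sqrt x\to0$, $x/k\ll\sigma\sqrt x$, and $s^{-\gamma}\log n\ll\sigma$.

Fix $\epsilon'>0$ and apply Corollary 2 with $y=\sqrt x$ and $\epsilon$ small. With probability tending to one, neither of the points $\theta(Q)\pm(1+\epsilon')\sigma\sqrt{2x}$ lies in $\{\ell\le x\}$. By Theorem 1 this interval contains $\theta(Q)$ with probability tending to one. It then lies between the two points. ∎

## Appendix B. Auxiliary lemmas

The symmetrization, contraction, bounded differences and entropy inequalities used in the proofs can be found in Boucheron, Lugosi and Massart (2013). In Lemmas 2 and 3, the sample is fixed and $\mathcal W$ is as in Step 1, with $x_1\le Mk$.

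**Lemma 2** (Finitely many trees). *With probability at least $1-e^{-y}/2$,*
$$\sup_{v\in\mathcal W}\{\bar V(v)-V(v)\}\le\frac{2\delta x_1}k+C\sqrt{\frac{(x_1+y+1)s}N},$$
*where $C$ depends only on $(\delta,M)$.*

**Proof.** Let $\iota$ be a uniform $s$-subset. Maclaurin's inequality and (10) give
$$\mathbb E(v^\iota)^2\le\Big(\frac1n\sum_iv_i^2\Big)^s\le e^{2Mx_1/k}.$$
Jensen's inequality gives $\mathbb Ev^\iota\ge e^{-x_1/k}$. Hence $\mathbb E(v^\iota-1)^2\le Cx_1/k$. Since $(u-K)_+\le(u-1)^2/(K-1)$ for $K>1$, we can fix a constant $K$ with $\mathbb E(v^\iota-K)_+\le\delta x_1/k$.

Put $T=1+K/\delta$, $\tilde v_i=\max(v_i,e^{-T})$ and $J=\{i:v_i<e^{-T}\}$. Then $|J|\le x_1/(T-1)$ and $\|\log\tilde v\|_2^2\le Cx_1$. Define
$$f_v(\iota,\omega)=h(Z_\iota,\omega)\min(\tilde v^\iota,K)-K\min(1,|\iota\cap J|).$$
We have $|f_v|\le K$ and $f_v\le h(Z_\iota,\omega)v^\iota$. Also,
$$\mathbb Ef_v\ge\bar V(v)-\mathbb E(v^\iota-K)_+-K|J|/k\ge\bar V(v)-2\delta x_1/k.$$

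It remains to bound $\sup_v\{\mathbb Ef_v-N^{-1}\sum_bf_v(\iota_b,\omega_b)\}$. Each of the two terms of $f_v$ is a $K$-Lipschitz function of a linear form in the indicator vector $\mathbb 1_\iota$. The coefficient vectors have norm at most $C\sqrt{x_1}$. By symmetrization and contraction, with independent signs $\varepsilon_b$, the supremum has mean at most
$$C\sqrt{x_1}\;\mathbb E\Big\|\frac1N\sum_b\varepsilon_b\mathbb 1_{\iota_b}\Big\|_2\le C\sqrt{x_1s/N}.$$
By the bounded differences inequality, it exceeds its mean by more than $K\sqrt{2(y+\log2)/N}$ with probability at most $e^{-y}/2$. ∎

**Lemma 3** (Marks reproduce the weights). *Let $k\ge2$, $v\in\mathcal W$ and $0<p\le1/M$. Mark each index $i$ independently with probability $pv_i$, and let $\mathcal B$ be the marked set. If $|\mathcal B|\ge s$, choose a uniform $s$-subset of $\mathcal B$. Let $\pi(\iota)$ be the probability that $\iota$ is chosen. Then*
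$$\sum_\iota\pi(\iota)\bar h(Z_\iota)\le\bar V(v)+C/k,$$
*where $C$ depends only on $(p,M)$.*

**Proof.** Let $m_\iota$ be the average of $v_i$ over $i\notin\iota$. We use the identity $\binom{s+j}s^{-1}=s\int_0^1t^{s-1}(1-t)^j\,dt$, then the AM–GM inequality, and then the substitution $t'=tpm_\iota$:
$$\begin{aligned}
\pi(\iota)&=p^sv^\iota\,s\int_0^1t^{s-1}\prod_{i\notin\iota}(1-tpv_i)\,dt\\
&\le p^sv^\iota\,s\int_0^1t^{s-1}(1-tpm_\iota)^{n-s}\,dt\le\binom ns^{-1}v^\iota m_\iota^{-s}.
\end{aligned}$$
Put $\Sigma_\iota=\sum_{i\in\iota}(v_i-1)$, so that $m_\iota=1-\Sigma_\iota/(n-s)$. Bernoulli's inequality gives $m_\iota^s\ge1-|\Sigma_\iota|/(k-1)$. Therefore
$$\sum_\iota\pi(\iota)\bar h(Z_\iota)\le\bar V(v)+\sum_\iota\pi(\iota)\min\Big\{1,\frac{|\Sigma_\iota|}{k-1}\Big\}.$$

By Chebyshev's inequality, the event $|\mathcal B|<pn/2$ contributes at most $4/(pn)$ to the last sum. Off that event, $s/|\mathcal B|\le2/(pk)$.

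Put $q=\sum_i(v_i-1)^2\le Ck$ and $\Sigma=\sum_{i\in\mathcal B}(v_i-1)$. Then $\Sigma$ has mean $pq$ and variance at most $q$. Given $\mathcal B$, the second moment of $\Sigma_\iota$ is at most $(s\Sigma/|\mathcal B|)^2+sq/|\mathcal B|$. Its expectation over the event $|\mathcal B|\ge\max(s,pn/2)$ is thus at most $C$. That event contributes at most $C/k$. ∎

**Lemma 4** (Conditioning). *Let $(W_1,\dots,W_n)$ be exchangeable, with density $f$ with respect to $\Pi^n$, and let $D=\log\Pi^nf^2<\infty$. Define $m,\mathcal F,S$ as in Step 3, with $\delta\le1/4$.*

*(i) If $L\le n/4$ and $0\le H\le1$, then*
$$|\mathbb EH(W_1,\dots,W_L)-\mathbb E[S^LH]|\le\frac Ln\sqrt{\frac D{2\delta}}.$$

*(ii) For $u>0$, $\ \mathbb P\{(1-\delta)n\,\mathrm{KL}(S\|\Pi)>D+2u\}\le e^{-u}$.*

**Proof.** For $0\le i<n$, let $d_i$ be the expected relative entropy, with respect to $\Pi$, of the law of $W_{i+1}$ given $W_1,\dots,W_i$. By exchangeability and convexity, $d_i$ is non-decreasing. The chain rule gives $\sum_id_i=\mathbb E\log f\le D$. Hence $d_i\le2D/n$ for $i\le n/2$.

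For fixed $m$, consider the law of $(W_{m+1},\dots,W_{m+L})$ given $\mathcal F$. Its expected relative entropy with respect to $S^L$ equals $\sum_{i<L}(d_{m+i}-d_m)$. Summed over $m$, the $i$-th term telescopes to at most $2iD/n$. The average over $m$ is therefore at most $L^2D/(\delta n^2)$. Pinsker's and Jensen's inequalities give (i).

For (ii), fix $m$ and let $f_m$ be the density of the first $m$ coordinates. By superadditivity of relative entropy with respect to a product measure,
$$I:=\mathbb E[\log(f/f_m)\mid\mathcal F]\ge(n-m)\,\mathrm{KL}(S\|\Pi).$$
The Jensen and Cauchy–Schwarz inequalities give $\mathbb Ee^{I/2}\le(\mathbb Ef\cdot\mathbb Ef_m^{-1})^{1/2}\le e^{D/2}$. Markov's inequality completes the proof. ∎

**Lemma 5** (Bounded densities). *Let $K\ge1$, $0<\kappa\le K$ and $0<\delta\le1$. Suppose that $\mathrm{KL}(R\|Q)\le\kappa$, $\mathrm{KL}(R\|P)\le\kappa$ and $P\le KR$. Then there are laws $\tilde R,\tilde P$, with densities in $[1/C,C]$ with respect to $Q$ for some $C=C(\delta,K)$, such that*
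$$\mathrm{KL}(\tilde R\|Q)\le\mathrm{KL}(R\|Q),\qquad\mathrm{KL}(\tilde R\|\tilde P)\le\mathrm{KL}(R\|P),\qquad\|\tilde P-P\|_{\rm TV}\le50\delta\kappa.$$

**Proof.** Let $f_R,f_P$ be the densities with respect to $Q$. Relative entropy dominates squared Hellinger distance, so $Q(\sqrt{f_R}-1)^2\le\kappa$ and $Q(\sqrt{f_P}-1)^2\le4\kappa$. Put
$$U_1=\{\log f_R>1+K/\delta\},\qquad U_2=\{\min(f_R,f_P)<1/4\}\setminus U_1.$$
The function $f_R\log f_R-f_R+1$ is non-negative and has $Q$-integral at most $\kappa$. Hence $R(U_1)\le\delta\kappa/K$, and each of $Q,R,P$ gives $U_1$ mass at most $\delta\kappa$. The Hellinger bounds give $Q(U_2)\le20\kappa$. Using $f\le2+2(\sqrt f-1)^2$, they also give $R(U_2),P(U_2)\le48\kappa$.

Let $\pi$ equal $1$ on $U_1$, $\delta$ on $U_2$, and $\delta\kappa/K$ elsewhere. Then $Q\pi$, $R\pi$ and $P\pi$ all lie in $[\delta\kappa/K,50\delta\kappa]$.

Consider the Markov kernel that, with probability $\pi(z)$, replaces $z$ by a draw from $\pi\,dQ/Q\pi$. It preserves $Q$. Let $\tilde R,\tilde P$ be the images of $R,P$. Data processing gives the two entropy bounds, and $\|\tilde P-P\|_{\rm TV}\le P\pi$.

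The density of $\tilde R$ is $(1-\pi)f_R+\pi\,R\pi/Q\pi$, and similarly for $\tilde P$. Both densities lie between $\delta/(50K)$ and $K\max(50,e^{1+K/\delta})$. ∎

**Lemma 6** (From groups to observations). *Let $R',P'$ be laws on $\mathcal Z^g$ with densities in $[1/T,T]$ with respect to $Q^g$. Suppose that $\mathrm{KL}(R'\|Q^g)$ and $\mathrm{KL}(R'\|P')$ are at most $\kappa\le T$. Then there are laws $R,P$ on $\mathcal Z$, with densities in $[1/T,T]$ with respect to $Q$, such that*
$$g\,\mathrm{KL}(R\|Q)\le\mathrm{KL}(R'\|Q^g),\qquad g\,\mathrm{KL}(R\|P)\le\mathrm{KL}(R'\|P')+C\kappa^{3/2},$$
$$|(P')^r\bar h-P^{gr}\bar h|\le C\sqrt\kappa\log(er),$$
*where $C$ depends only on $T$.*

**Proof.** Symmetrizing $R'$ and $P'$ keeps the density bounds, does not increase the entropies, and leaves $(P')^r\bar h$ unchanged. So assume that both are exchangeable, and let $R,P$ be their one-dimensional marginals. These inherit the density bounds. The first inequality is superadditivity.

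Among laws with densities in $[1/T,T]$, relative entropy, $\chi^2$ and the squared $L^2$ distance between densities are equivalent up to constants. Hence $p'=dP'/dQ^g$ satisfies $Q^g(p'-1)^2\le C\kappa$. By superadditivity, the $\chi^2$ divergence between any two of $Q,R,P$ is at most $C\kappa/g$.

Put $p=dP/dQ$ and $q=dQ^g/dP^g$. Taylor's theorem gives $1\le Qp^{-1}\le Qp^{-2}\le1+C\kappa/g$. Hence $P^g(q-1)^2$ and $Q^g(q-1)^2$ are at most $C\kappa$. The function $\lambda=dP'/dP^g-1=(p'-1)q+(q-1)$ therefore satisfies
$$\begin{aligned}
P^g\lambda^2&\le2\,Q^g\{(p'-1)^2q\}+C\kappa\\
&\le2\,Q^g(p'-1)^2+2T\,Q^g|(p'-1)(q-1)|+C\kappa\le C\kappa.
\end{aligned}$$
Since $P'$ and $P^g$ have the same one-dimensional marginals, $\lambda$ has no Hoeffding components of order zero or one under $P^g$.

Let $F=dR^g/dP^g$ and $\chi=\chi^2(R\|P)$. The components of $F$ of order at least two have squared norm $(1+\chi)^g-1-g\chi\le C\kappa^2$. Thus $P'F=1+P^g(\lambda F)\le1+C\kappa^{3/2}$. The variational formula for entropy gives
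$$\mathrm{KL}(R'\|P')\ge R'\log F-\log P'F\ge g\,\mathrm{KL}(R\|P)-C\kappa^{3/2}.$$

For the last inequality, let $\bar h_j$ be $\bar h$ with $r-j$ groups integrated out under $P'$. It is a symmetric $[0,1]$-valued function of $gj$ observations. Replacing one group at a time gives
$$(P')^r\bar h-P^{gr}\bar h=\sum_{j=1}^rP^{gj}(\lambda\bar h_j),$$
where $\lambda$ acts on the first $g$ coordinates. Only the components of $\bar h_j$ of order $i\ge2$ within those coordinates contribute. By symmetry they carry a fraction $\binom gi/\binom{gj}i\le j^{-2}$ of the variance of order $i$. The $j$-th term is therefore at most $C\sqrt\kappa/j$ in absolute value. Summing over $j$ completes the proof. ∎
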